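\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sampled Softmax with Determinantal Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based sampled softmax needs a feature map whose inner products approximate
$e^{\tau h^Tc}$ multiplicatively, for all unit vectors $h$ and $c$ at once. Rawat et al.\
obtained such a map from about $e^{4\tau}$ random Fourier features. We study how many
features are really required when the embedding dimension $d$ is large compared with the
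inverse temperature $\tau$. For independently drawn features we find the exact exponent:
$8-4\sqrt2\approx2.343$ is necessary, and it is achievable with a dependence on $d$ that is
nearly linear. We then show that drawing features independently is exponentially
suboptimal. We introduce \emph{determinantal features}, built from all the minors of a
small random matrix that depends linearly on the input. They need only
$8^{\tau+o(\tau)}\approx e^{2.08\tau}$ coordinates when $d=o(\tau^2)$, and the same number
suffices for $e^{o(\tau^2)}$ given vectors in any dimension. Every feature map needs
$e^{(2-o(1))\tau}$ coordinates, so this exponent is within $4\%$ of the best possible.
\end{abstract}

\section{Introduction}

A classifier with normalized embeddings represents an input by a unit vector $h\in\R^d$ and
its $n$ classes by unit vectors $c_1,\dots,c_n$. It predicts class $i$ with probability
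\[
p_i=\frac{K(h,c_i)}{\sum_jK(h,c_j)},\qquad K(x,y)=e^{\tau x^Ty},
\]
where $\tau$ is the inverse temperature. The gradient of the cross entropy loss involves all
$n$ classes. Sampled softmax replaces them by a few sampled negatives, and its gradient is
unbiased if the negatives are drawn in proportion to $p$ \cite{BS08,BR18}.

\subsection{Kernel-based sampling}

Suppose that $Q(x,y)=\phi(x)^T\psi(y)$ is positive, where $\phi$ and $\psi$ take values in
$\R^D$. Blanc and Rendle \cite{BR18} store partial sums of the vectors $\psi(c_i)$ in a binary
tree. They can then draw a class in proportion to $Q(h,c_i)$, or update a class, with
$O(D\log n)$ operations. Rawat, Chen, Yu, Suresh and Kumar \cite{R19} analyzed the resulting
bias and concluded that $Q$ should approximate $K$ uniformly and multiplicatively.
Accordingly, we call $Q$ \emph{$\eps$-accurate} if
\begin{equation}\label{eq:acc}
|Q(x,y)-K(x,y)|\le\eps K(x,y)\qquad\text{for all unit vectors }x,y\in\R^d.
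\end{equation}
Uniformity matters because the embeddings produced by training depend on the feature map.
The problem is to achieve \eqref{eq:acc} with $D$ as small as possible.

Rawat et al.\ use random Fourier features (RFF) \cite{RR07}. These have additive error about
$e^\tau\sqrt{d/D}$, while $K$ can be as small as $e^{-\tau}$, which leads to
$D\approx de^{4\tau}$. Other maps for this kernel include random Maclaurin features
\cite{KK12} and the positive, hybrid and generalized exponential features developed for linear
attention \cite{C21,C22,L22}. Taylor features \cite{AS23} give high precision, but there are
$(d/\tau)^{\Theta(\tau)}$ of them when $d\gg\tau$, and sketching them \cite{A20} brings back
an additive error. Recent work treats the evaluation time of RFF \cite{MSW26}, rank lower
bounds for nonnegative kernel attention \cite{O26}, and summaries of a given set of keys
\cite{C26,SM26}. We know of no earlier published guarantee for \eqref{eq:acc} with an
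exponent below $4$ when $d\gg\tau$.

\subsection{Our contributions}

\noindent\textbf{Theory.} We prove that every scheme based on independent, identically
distributed features needs $e^{(\kappa-o(1))\tau}$ of them, where
\[
\kappa=8-4\sqrt2=2.343\ldots
\]
The features may be signed, complex, asymmetric or heavy-tailed (Theorem~\ref{thm:lower}).
We attain this exponent in every dimension (Theorem~\ref{thm:window}).

\medskip\noindent\textbf{Algorithm.} Our main construction goes below $\kappa$. It multiplies
an RFF vector by an input-dependent matrix of minors, and achieves \eqref{eq:acc} with
$D=8^{\tau+o(\tau)}$ whenever $d=o(\tau^2)$ (Theorem~\ref{thm:det}). This range contains the
usual scaling in which $d$ and $\tau$ both have order $\log n$. Note that a prediction with
$p_i\ge1/2$ already forces $\tau\ge\frac12\ln(n-1)$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Feature map & Growth in $\tau$ & Range & \\
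\midrule
Random Fourier \cite{R19} & $e^{4\tau}\approx54.6^\tau$ & all $d$ & sufficient\\
Windowed Fourier (Theorem~\ref{thm:window}) & $e^{\kappa\tau}\approx10.4^\tau$ & all $d$ & sufficient\\
Any i.i.d.\ features (Theorem~\ref{thm:lower}) & $e^{\kappa\tau}\approx10.4^\tau$ & $d\gg\tau$ & necessary\\
Determinantal (Theorem~\ref{thm:det}) & $8^\tau$ & $d\ll\tau^2$ & sufficient\\
Any map (Proposition~\ref{prop:rank}) & $e^{2\tau}\approx7.39^\tau$ & $d\gg\tau$ & necessary\\
\bottomrule
\end{tabular}
\caption{Number of features for \eqref{eq:acc}, omitting factors of $d\log d$ and $e^{o(\tau)}$.}
\end{table}

We do not determine the optimum over all maps. Its exponent lies in $[2,\ln8]$ for
$\tau\ll d\ll\tau^2$, and for larger $d$ we only locate it in $[2,\kappa]$.

\section{Lower bounds on the number of features}

The following baseline is an application of the standard trace bound on rank (see
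\cite{Alon09}).

\begin{proposition}\label{prop:rank}
Every $\frac12$-accurate kernel $\phi(x)^T\psi(y)$ has $D\ge\frac19e^{2\tau-2\tau^2/d}$.
\end{proposition}

A \emph{Monte Carlo kernel with $D$ terms} is a sum $Q=Z_1+\dots+Z_D$ of i.i.d.\ random
kernels of one of two forms:
\begin{itemize}
\item $Z(x,y)=f(x)g(y)$, with $f$ and $g$ complex-valued; or
\item $Z(x,y)=f(x)^Tf(y)$, with $f$ taking values in $\R^R$ and $R=o(\tau)$.
\end{itemize}
The law of $Z$ is otherwise arbitrary. It may depend on $\tau$, $d$ and $D$, and it need not
be unbiased.

\begin{theorem}\label{thm:lower}
Let $\tau\to\infty$ and $d/\tau\to\infty$. If a Monte Carlo kernel with $D$ terms is
$\frac12$-accurate with probability at least $0.9$, then $D\ge e^{(\kappa-o(1))\tau}$.
\end{theorem}

Both results are proved in Appendix~\ref{app:lower}. The idea is that one feature cannot tell
all nearly antipodal pairs from identical pairs. Each term must therefore have size at most
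about $e^{-\tau}$, so $e^{2\tau}$ terms must be active at each point. To keep their noise
below $K$ at inner product $-s$, each term must also have small support. Reverse
hypercontractivity quantifies this and gives the exponent $2+2s(1-s)/(1+s)$, which is largest
at $s=\sqrt2-1$.

\section{Two new feature maps}

Throughout, $t=x^Ty$. A \emph{Fourier feature of bandwidth $\nu$} is
$\omega(x)=\sqrt2\cos(\sqrt\nu\,w^Tx+\vartheta)$, with $w\sim N(0,I)$ and $\vartheta$ uniform
on $[0,2\pi]$. It satisfies $\E\,\omega(x)\omega(y)=e^{\nu(t-1)}$.

\subsection{Windowed Fourier features}

The lower bound suggests confining each Fourier feature to a small part of the sphere. We use
a smooth version of spherical filters \cite{BDGL16,ALRW17}, and we mix several scales as in
multi-resolution hashing \cite{CS19}. Put
\[
\sigma=1/\tau,\qquad A_*=4(3-2\sqrt2)\tau,\qquad \mathcal I(a)=\sum_{r\ge0}\frac{a^r}{(r!)^2},
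\]
and define $p_{ji}$ by $\sum_{i=0}^3p_{ji}t^i=\tau^2(1+\sigma-t)(1+\sigma+t)^j$ for $j=0,1,2$.
Let $\pi$ be the measure on triples $(A,\nu,j)$ that consists of Lebesgue measure on
$[0,A_*]\times\{\tau\}\times\{0\}$, a unit mass at $(A_*,\tau,1)$, and Lebesgue measure on
$\{A_*\}\times[0,\tau]\times\{2\}$. Its total mass is $|\pi|=A_*+1+\tau$.

To generate a feature, draw $(A,\nu,j)\sim\pi/|\pi|$ and a uniform $i\in\{0,1,2,3\}$. Then draw
independently $w,w'\sim N(0,I)$, a standard Gaussian tensor $G$ of order $i$, and a Fourier
feature $\omega$ of bandwidth $\tau-\nu$. Set
\begin{gather*}
b(x)=\exp\Big(-\frac{(w^Tx-\sqrt A)^2+(w'^Tx)^2}{2\sigma}\Big),\qquad
V=\mathcal I(\nu A)\,e^{(\tau-\nu)(2+\sigma)-\tau-1},\\
f(x)=\sqrt{4|\pi|\,V|p_{ji}|}\;\langle G,x^{\otimes i}\rangle\,b(x)\,\omega(x),\qquad
g=\operatorname{sign}(p_{ji})\,f.
\end{gather*}

\begin{theorem}\label{thm:window}
Let $\tau\ge1$ and $\eps,\delta\in(0,\frac12]$. Then $\E f(x)g(y)=K(x,y)$. The average of $D$
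independent copies of $f(x)g(y)$ is $\eps$-accurate with probability at least $1-\delta$ if
\[
D\ge C\,\tau^7e^{\kappa\tau}\,\frac d{\eps^2}\ln\frac d{\eps\delta},
\]
where $C$ is an absolute constant.
\end{theorem}

See Appendix~\ref{app:window} for the proof.

\subsection{Determinantal features}\label{sec:det}

Let $k=\lceil3\tau\rceil$. By the Cauchy--Binet formula, the vectors of all minors of two
$k\times k$ matrices $B$ and $B'$ have inner product $\det(I+B^TB')$. Kernels built from minors
are known \cite{WS03}. We use the minors differently: we arrange them in a $2^k\times2^k$
matrix and apply that matrix to a vector.

Take the Jordan--Wigner matrices
\[
\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\!\otimes
\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-i)},\qquad
\chi_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\!\otimes
\begin{pmatrix}0&1\\-1&0\end{pmatrix}\otimes I_2^{\otimes(k-i)}.
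\]
These $2k$ matrices anticommute pairwise, and $\gamma_i^2=-\chi_i^2=I$. For
$S=\{i_1<\dots<i_r\}$ and $T=\{j_1<\dots<j_r\}$, let
$E_{ST}=\gamma_{i_1}\chi_{j_1}\cdots\gamma_{i_r}\chi_{j_r}$, and define
\[
\Gamma(B)=\sum_{|S|=|T|}\det(B_{ST})\,E_{ST}.
\]
The empty sets contribute the identity. Put $\ell=4/15$ and $\lambda=\ell k$. One \emph{block}
is drawn as follows, with all choices independent.
\begin{enumerate}
\item Draw $k\times k$ matrices $G_1,\dots,G_d$ with i.i.d.\ $N(0,1/k)$ entries, and let
$X(x)=\sum_ix_iG_i$.
\item Draw $(v,v')$ uniformly from $\Omega=[\frac1{300},10]^2$. Let $\beta=\ell/(vv')$ and
$W=|\Omega|\,q(v)q(v')$, where $q(v)=k(kv)^ke^{-kv}/k!$.
\item Draw a vector $\omega(x)$ of $2^k$ independent Fourier features of bandwidth
$\tau-\lambda$.
\end{enumerate}
The block is
\begin{equation}\label{eq:block}
x\longmapsto\big(We^{\tau-\lambda}2^{-k}\big)^{1/2}\;
\Gamma\big(\sqrt\beta\,X(x)\big)\,\omega(x)\in\R^{2^k}.
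\end{equation}
The map $\phi$ concatenates $M$ independent blocks and divides by $\sqrt M$. Inputs and
classes use the same map.

\begin{theorem}\label{thm:det}
For all $\eps,\eta>0$ there is $c>0$ such that the following holds for all large $\tau$. For a
suitable $M$, the map $\phi$ has $D\le8^\tau e^{\eta\tau}$ coordinates, and
$Q(x,y)=\phi(x)^T\phi(y)$ has these properties.
\begin{enumerate}
\item[(a)] If $d\le c\tau^2$, then $Q$ is $\eps$-accurate with probability at least
$1-e^{-c\tau^2}$.
\item[(b)] For every $d$ and every fixed pair of unit vectors, $|Q-K|\le\eps K$ with
probability at least $1-e^{-c\tau^2}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:det} contains the proof. By a union bound, part (b) covers all pairs among
any $e^{o(\tau^2)}$ vectors fixed in advance.

\subsection{Analysis and discussions}

For $\tau\ll d\ll\tau^2$, Theorems~\ref{thm:lower} and~\ref{thm:det} show that determinantal
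features are smaller than every accurate Monte Carlo kernel by a factor of at least
$e^{0.26\tau}$. Two effects explain this. First, a block sees $k^2$ projections of its input,
so its spectral statistics behave typically for all pairs at once. Second, the noise in a
block is proportional to $\|\Gamma(\sqrt\beta X(x))\,\Gamma(\sqrt\beta X(y))\|_F$. This norm
falls exponentially as $x$ and $y$ move apart, whereas the noise of RFF does not. The first
effect is related to the strong concentration of random fermionic Hamiltonians
\cite{ACKK24}, which motivated our use of anticommuting matrices.

\begin{cor}\label{cor:sample}
Fix a $\frac12$-accurate map from Theorem~\ref{thm:window} or Theorem~\ref{thm:det}(a). For
every input and all class embeddings, however they depend on the map, the tree sampler with a
rejection step draws negatives exactly in proportion to $p$. It makes at most three proposals
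per negative in expectation, each costing $O(D\log n+d)$ once the features are computed. The
resulting sampled softmax gradient is unbiased.
\end{cor}

The short proof is in Appendix~\ref{app:cor}. Under \eqref{eq:acc}, the single vector
$\sum_i\psi(c_i)$ also gives the partition function of every input within a factor $1\pm\eps$.

\begin{remark}
The matrix $\Gamma$ need not be formed. By \eqref{eq:product} below, it can be applied to a
vector with one singular value decomposition and $O(k^22^k)$ operations. Evaluating $\phi$
therefore takes $O((d+\tau^2)D)$ time.
\end{remark}

\begin{remark}
These results concern the asymptotic size of a feature map, and we report no experiments.
Samplers that inspect individual classes, such as those based on hashing \cite{CS19}, are not
subject to our lower bounds and can be faster.
\end{remark}

\appendix

\section{Proofs of Proposition~\ref{prop:rank} and Theorem~\ref{thm:lower}}\label{app:lower}

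The cited facts (T1)--(T6) are stated in Appendix~\ref{app:tools}. In this appendix we restrict
all kernels to the cube $\{\pm d^{-1/2}\}^d$. We write $\E_r$ for the average over a pair
$(x,y)$ of uniform points whose signs have correlation $r$, independently in each coordinate.
Hoeffding's lemma gives
\begin{equation}\label{eq:K2}
\E_rK^2\le e^{2\tau r+2\tau^2/d}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
View $Q$ as a $2^d\times2^d$ matrix of rank at most $D$, so that $(\tr Q)^2\le D\|Q\|_F^2$.
Dividing by $4^d$ gives $\frac14e^{2\tau}\le\frac94D\,\E_0K^2$. Now apply \eqref{eq:K2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $D\le e^{3\tau}$.

\medskip\noindent\textbf{Reduction to bounded terms.} Let $\|Z\|=\max|Z|/K$, and let
$Q'=\sum_jZ_j'$ be an independent copy of $Q$. Then $\Pr[\|Q-Q'\|>1]\le0.2$, so (T1) gives
$\Pr[\|Z_1-Z_1'\|\le1]^D\ge0.6$. Hence some fixed kernel $z_0$ satisfies
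$\Pr[\|Z_1-z_0\|\le1]^D\ge0.6$. Condition on $\|Z_j-z_0\|\le1$ for every $j$. The terms remain
i.i.d., and $Q$ is accurate with probability at least $5/6$. Any accurate outcome shows that
$D\|z_0\|\le\frac32+D$. Thus $\|Z_j\|\le\frac72$ always.

Fix $(x,y)$. The real and imaginary parts of $Q/K$ are sums of independent bounded variables,
and each lies in $[-\frac32,\frac32]$ with probability at least $5/6$. By the Berry--Esseen
theorem their variances are $O(1)$, and then by Chebyshev's inequality their means are $O(1)$.
Also $\E|Q(x,x)|\ge\frac5{12}e^\tau$. A single term $Z$ therefore satisfies
\begin{equation}\label{eq:three}
|Z|\le\tfrac72K,\qquad D\,\E|Z(x,y)|^2\le CK(x,y)^2,\qquad D\,\E|Z(x,x)|\ge\tfrac5{12}e^\tau.
\end{equation}

\noindent\textbf{Each term is small.} Let $H(x)=e^\tau|Z(x,x)|\le\frac72e^{2\tau}$. The cube
can be split into at most $L=e^{o(\tau)}$ cells, depending on $Z$, such that
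\begin{equation}\label{eq:cell}
|Z(x,y)Z(y,x)|\ge\tfrac14e^{-2\tau}H(x)H(y)\qquad\text{for $x,y$ in the same cell.}
\end{equation}
For the first form of $Z$, one cell suffices. For the second, partition the directions of
$f(x)$ into at most $5^R$ sets of diameter at most one.

Fix $\eta>0$. By \eqref{eq:three} and \eqref{eq:cell}, $H(x)H(y)\le49e^{2\tau(1+x^Ty)}$ within
a cell. So the part $S$ of a cell on which $H>7e^{\eta\tau}$ has Hamming distance at least
$\eta d/2$ from $-S$. By (T2), its measure is at most $e^{-\eta^2d/8}$. Since
$d/\tau\to\infty$, these parts contribute $o(1)$ in total to $D\,\E_xH(x)$. For each cell
$\mathcal C$, put $F_{\mathcal C}=1_{\mathcal C}\min\{1,H/(7e^{\eta\tau})\}$. The last
inequality of \eqref{eq:three} now gives, for an absolute constant $c>0$,
\[
D\,\E\sum_{\mathcal C}\E_xF_{\mathcal C}(x)\ge c\,e^{(2-\eta)\tau}.
\]

\noindent\textbf{Noise at correlation $-s$.} Fix $s\in(0,1)$ and put $a=2/(1-s)$. The pair
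$(x,y)$ is exchangeable, so $\E_{-s}|Z|^2\ge\E_{-s}|Z(x,y)Z(y,x)|$. By \eqref{eq:cell} and (T3),
\[
\E_{-s}|Z|^2\ge e^{-2\tau}\sum_{\mathcal C}\E_{-s}F_{\mathcal C}(x)F_{\mathcal C}(y)
\ge e^{-2\tau}\Big(\frac1L\sum_{\mathcal C}\E_xF_{\mathcal C}\Big)^a.
\]
Average over $Z$, and apply Jensen's inequality, \eqref{eq:three} and \eqref{eq:K2}:
\[
De^{-2\tau}\Big(\frac{c\,e^{(2-\eta)\tau}}{DL}\Big)^a\le Ce^{-2s\tau+o(\tau)}.
\]
Since $\eta$ is arbitrary,
\[
\frac{\ln D}\tau\ge2+\frac{2s}{a-1}-o(1)=2+\frac{2s(1-s)}{1+s}-o(1).
\]
At $s=\sqrt2-1$ this is $\kappa-o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

\begin{proof}
\textbf{Mean.} Let $z=1+\sigma+t>0$, so that $K=e^{\tau z-\tau-1}$. We claim that for every
$A\ge0$,
\begin{equation}\label{eq:identity}
e^{\tau z}=\int_0^A\frac{e^{-a/z}}z\,\mathcal I(\tau a)\,da
+e^{-A/z}\big(\mathcal I(\tau A)+zN(A)\big),
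\qquad N(A)=\int_0^\tau e^{(\tau-\nu)z}\mathcal I(\nu A)\,d\nu.
\end{equation}
This is a form of the symmetry relation for the Marcum function, and we verify it directly.
Integration by parts gives
\[
\mathcal I(\tau A)+zN(A)=e^{\tau z}+\int_0^\tau e^{(\tau-\nu)z}A\,\mathcal I'(\nu A)\,d\nu.
\]
Because $(a\mathcal I'(a))'=\mathcal I(a)$, the derivative of this expression in $A$ is $N(A)$.
So the right side of \eqref{eq:identity} has derivative zero, and at $A=0$ it equals
$e^{\tau z}$.

Taking $A=A_*$ in \eqref{eq:identity} yields
\[
K=\int V\,z^{j-1}e^{-A/z}\,e^{(\tau-\nu)(t-1)}\,d\pi(A,\nu,j).
\]
For fixed $A$, a Gaussian integral gives
\begin{equation}\label{eq:window}
\E\,b(x)b(y)=\frac{\sigma^2e^{-A/z}}{(1+\sigma-t)\,z},\qquad \E\,b(x)^2b(y)^2\le e^{-A/z}.
\end{equation}
The inequality follows from the equality with $\sigma/2$ in place of $\sigma$. Finally,
$\E\langle G,x^{\otimes i}\rangle\langle G,y^{\otimes i}\rangle=t^i$. The definition of
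$p_{ji}$ now gives $\E f(x)g(y)=K$.

\medskip\noindent\textbf{Moments.} Let $m=2\sqrt{\nu A}+2(\tau-\nu)$. Since
$\mathcal I(a)\le e^{2\sqrt a}$, we have $V/K\le e^{1+m-\tau z}$. On the support of $\pi$,
\[
m\le2\tau+A/2\le\kappa\tau,\qquad 2m-2\tau z-A/z\le2m-2\sqrt{2\tau A}\le\kappa\tau.
\]
For $A=A_*$, the last inequality holds because $2\sqrt{2\tau A_*}=\kappa\tau$. For $\nu=\tau$,
it holds because $(4-2\sqrt2)\sqrt{\tau A_*}<\tau$. Using $b\le1$, \eqref{eq:window} and Gaussian
moments, we get for every integer $r\ge2$
\[
\E\,|f(x)g(y)/K|^r\le r!\,(C\tau^3)^r\sup_{\operatorname{supp}\pi}e^{rm-r\tau z-A/z}
\le r!\,(C\tau^3)^re^{(r-1)\kappa\tau}.
\]
By Bernstein's inequality, the relative error at a fixed pair exceeds $\eps/2$ with probability
at most $2\exp(-cD\eps^2\tau^{-6}e^{-\kappa\tau})$.

\medskip\noindent\textbf{All pairs.} The Lipschitz constant of $f(x)g(y)/K$ on the product of
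unit balls has expectation at most $(2d)^{O(1)}e^{O(\tau)}$, and so does that of an average of
copies. By Markov's inequality, except with probability $\delta/2$ it suffices to control a net
of mesh $\eps\delta(2d)^{-O(1)}e^{-O(\tau)}$. The logarithm of its size is
$O(\tau d\ln(d/\eps\delta))$. A union bound completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

Write $X=X(x)$, $Y=X(y)$, $\Gamma_x=\Gamma(\sqrt\beta X)$ and $\Gamma_y=\Gamma(\sqrt\beta Y)$.
Let $Z(x,y)$ be the inner product given by one block \eqref{eq:block}. Corresponding entries of
$X$ and $Y$ have correlation $t$, and $\beta$ lies in a fixed compact subset of $(0,\infty)$.
Constants may depend on $\eta$ and $\eps$.

\begin{proof}
Call the pair $(G,(v,v'))$ of a block \emph{good} if it satisfies the conclusion of
Lemma~\ref{lem:good}: for all $x,y$ in case (a), and for the given $x,y$ in case (b). Fix a good
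pair. Then
\[
\E_\omega Z=We^{(\tau-\lambda)t}\,2^{-k}\tr(\Gamma_x\Gamma_y)
=We^{(\tau-\lambda)t}\det(I+\beta X^TY)
\]
by Lemma~\ref{lem:algebra}. By \eqref{eq:good1}, this has modulus at most $e^{\eta k}K$.

Next consider $Z-\E_\omega Z$. Its diagonal part is a sum of independent bounded terms. Each
coordinate of $\omega$ is a symmetric random function, so the off-diagonal part is
conditionally a quadratic form in independent signs. By (T4) and \eqref{eq:good2}, $Z/K$ has
subexponential norm $O(e^{\eta k})$.

Lemma~\ref{lem:algebra} and the AM--GM inequality give
$\|\Gamma_x\|_F^2\le2^k(1+\beta\|X\|_F^2/k)^k$, so $\E Z^2\le e^{O(k)}$. A block is bad with
probability $e^{-\Omega(k^2)}$. By Cauchy--Schwarz and Lemma~\ref{lem:mean}, we therefore have
$\E[Z\mid\text{good}]=(1+o(1))K$, uniformly in $x$ and $y$.

Take $M=\lceil e^{3\eta k}\rceil$. All blocks are good except with probability
$e^{-\Omega(k^2)}$, and they remain i.i.d.\ given this event. By Bernstein's inequality, the
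relative error at a fixed pair then exceeds $\eps/2$ with probability at most
$\exp(-\Omega(e^{\eta k}))$. Since $D=M2^k=O(8^\tau e^{9\eta\tau})$, part (b) follows after
replacing $\eta$ by $\eta/10$.

For part (a), a good block has $\|X(x)\|_F\le2\sqrt k\,|x|$ for all $x\in\R^d$, and hence for
all $x\in\mathbb C^d$. Thus $\|\Gamma_x\|_F^2=2^k\det(I+\beta X^*X)\le e^{O(k)}$ on the complex
ball of radius $2$. By Cauchy's estimate, $\Gamma_x$ is $e^{O(k)}$-Lipschitz on the unit ball.
All Fourier frequencies have norm at most $e^k$, except with probability less than $e^{-k^2}$.
So $Q/K$ is $e^{O(k)}$-Lipschitz, and it suffices to control a net of
$e^{O(kd)}=e^{O(k^3)}$ pairs. The doubly exponential bound above allows this.
\end{proof}

\begin{lemma}\label{lem:algebra}
For real $B,B'$, the matrix $\Gamma(B)$ is symmetric and
$\tr\Gamma(B)\Gamma(B')=2^k\det(I+B^TB')$. Moreover, the matrix
$B_X=2\sqrt\beta\,X(I+\beta X^TX)^{-1}$ has operator norm at most one, and
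\begin{equation}\label{eq:frob}
\|\Gamma_x\Gamma_y\|_F^2=2^k\det(I+\beta X^TX)\,\det(I+\beta Y^TY)\,\det(I+B_X^TB_Y).
\end{equation}
\end{lemma}

\begin{proof}
Each $E_{ST}$ is a product of commuting symmetric involutions. A nonempty product of an even
number of distinct anticommuting generators has trace zero. So the $E_{ST}$ are orthogonal, each
with squared Frobenius norm $2^k$, and the trace formula is Cauchy--Binet.

Let $B=\sum_jb_jp_jq_j^T$ be a singular value decomposition, and put
$S_j=(\sum_ip_{ji}\gamma_i)(\sum_iq_{ji}\chi_i)$. Linear combinations along orthogonal vectors
anticommute. Hence the $S_j$ are commuting involutions, and a product of such combinations
equals its antisymmetrization. Expanding in minors and using Cauchy--Binet again gives
\begin{equation}\label{eq:product}
\Gamma(B)=\prod_{j=1}^k(I+b_jS_j).
\end{equation}
Since $(I+bS)^2=(1+b^2)\big(I+\frac{2b}{1+b^2}S\big)$, we get
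$\Gamma_x^2=\det(I+\beta X^TX)\,\Gamma(B_X)$. Now use
$\|\Gamma_x\Gamma_y\|_F^2=\tr\Gamma_x^2\Gamma_y^2$. The norm bound holds because
$2b\le1+b^2$.
\end{proof}

\begin{lemma}\label{lem:mean}
$\E Z=(1+O(e^{-\tau/10}))K$, uniformly in $x$ and $y$.
\end{lemma}

\begin{proof}
For minors of order $r$ we have $\E\det X_{ST}\det Y_{ST}=r!(t/k)^r$. Let $\xi_r$ have the Gamma
distribution with shape $k+1-r$, and put $P_r=\Pr[k/300\le\xi_r\le10k]$. Then
$\int_{1/300}^{10}(kv)^{-r}q(v)\,dv=P_r\,(k-r)!/k!$, and so
\[
\E\,W\det(I+\beta X^TY)=\sum_{r=0}^k\binom kr^2r!\Big(\frac tk\Big)^r\E[W\beta^r]
=\sum_{r=0}^kP_r^2\,\frac{(\lambda t)^r}{r!}.
\]
We have $1-P_r\le(k/300)^{k+1-r}/(k+1-r)!+2^{k+1}e^{-5k}$. By the binomial theorem, the last sum
differs from $e^{\lambda t}$ by at most
\[
O\Big(\frac{(\lambda+k/300)^{k+1}}{(k+1)!}+e^{\lambda-4k}\Big)
=O\big((0.27e)^k\big)=O(e^{-0.92\tau}).
\]
This includes the Taylor tail $r>k$. Since $\lambda=0.8\tau+O(1)$, the relative error is
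$O(e^{-\tau/10})$. Multiplying by $e^{(\tau-\lambda)t}$ gives the claim.
\end{proof}

For the remaining lemmas, define $u\in(0,1)$ by $\beta=u/(1-u)^2$. Let $\mu$ be the
Marchenko--Pastur law of (T5). Integrating and differentiating the formula there with respect
to $\beta$ gives
\begin{equation}\label{eq:mp}
J(\beta):=\int\ln(1+\beta\xi)\,d\mu=-u-2\ln(1-u),\qquad
\int\frac{4\beta\xi}{(1+\beta\xi)^2}\,d\mu=\frac{4u(1-u)}{1+u}.
\end{equation}
From $k!\ge(k/e)^k$ and $v+v'\ge2\sqrt{vv'}$ we obtain
\begin{equation}\label{eq:W}
W\le100k^2e^{k\Lambda(\beta)},\qquad \Lambda(\beta)=\ln(\ell/\beta)-2\sqrt{\ell/\beta}+2.
\end{equation}
Substitution shows that, with $w=\sqrt{\ell/u}$,
\[
\Delta(u):=\ell-J(\beta)-\Lambda(\beta)=(\sqrt\ell-\sqrt u)^2+2(w-1-\ln w).
\]
This function is nonnegative, decreasing on $(0,\ell]$ and increasing on $[\ell,1)$.

\begin{lemma}\label{lem:good}
For every $\eta>0$ there is $c>0$ such that, for large $k$ and a fixed pair $x,y$, with
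probability at least $1-e^{-ck^2}$,
\begin{align}
W\,|\det(I+\beta X^TY)|&\le e^{\lambda t+\eta k},\label{eq:good1}\\
We^{\tau-\lambda}2^{-k}\|\Gamma_x\Gamma_y\|_F&\le e^{\tau t+\eta k}.\label{eq:good2}
\end{align}
If $d\le ck^2$, then with the same probability both bounds hold for all pairs, and
$\|X(x)\|_F\le2\sqrt k\,|x|$ for all $x$.
\end{lemma}

\begin{proof}
Fix $\beta$. For constants $\rho\in(0,1)$ and $\zeta>0$, consider
\[
L_1=\tfrac1k\ln\det(I+\beta X^TX),\quad
L_2=\tfrac1k\ln|\det(I+\rho B_X^TB_Y)|,\quad
L_3=\tfrac1{2k}\ln\det(N^TN+\zeta I),
\]
where $N=\beta^{-1/2}I+\left(\begin{smallmatrix}0&X^T\\-Y&0\end{smallmatrix}\right)$. We treat
$L_1$ with $Y$ in place of $X$ in the same way.

Each $L_i$ is $O(k^{-1/2})$-Lipschitz in $(X,Y)$ for the Frobenius norm. For $L_2$, this uses
that $X\mapsto B_X$ is Lipschitz and that $\|(I+\rho B_X^TB_Y)^{-1}\|\le1/(1-\rho)$. So each
$L_i$ is an $O(1/k)$-Lipschitz function of standard Gaussians. By (T4), it is within any fixed
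constant of its mean, except with probability $e^{-\Omega(k^2)}$.

By (T5) and polynomial approximation, the means converge to continuous functions of
$(t,\beta)$, uniformly on our compact range. For $L_2$ we first expand the logarithm in powers
of $\rho$. The limit for $L_1$ is $J(\beta)$. Call the limit for $L_2$ $\Phi_\rho(t,\beta)$.

If $d\le ck^2$, the Gaussian linear map $x\mapsto X(x)$ has norm at most $2\sqrt k$, except with
probability $e^{-\Omega(k^2)}$. The $L_i$ are then $O(1)$-Lipschitz in $(x,y)$. A net of constant
mesh has $e^{O(d)}$ pairs, so for small $c$ the concentration holds for all pairs.

\medskip\noindent\textbf{Proof of \eqref{eq:good2}.} For complex $|z|\le1$ we have
$|1+z|\le\frac2{1+\rho}|1+\rho z|$. Apply this to the eigenvalues of $B_X^TB_Y$, and use
\eqref{eq:frob}, \eqref{eq:W} and $\tau=k/3+O(1)$. Up to an arbitrarily small constant, $1/k$
times the logarithm of the left side of \eqref{eq:good2} is at most
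\[
\tfrac13-\Delta(u)-\tfrac12\ln2+\tfrac12\Phi_\rho(t,\beta)+\tfrac12\ln\tfrac2{1+\rho}.
\]
Since $\ln2-\frac23>0.026$, Lemma~\ref{lem:key} bounds this by $t/3+\eta/2$ when $\rho$ is close
to one.

\medskip\noindent\textbf{Proof of \eqref{eq:good1}.} Since $\det N=\det(\beta^{-1}I+X^TY)$, we
have $\frac1k\ln|\det(I+\beta X^TY)|\le\ln\beta+L_3$. The Hermitian and anti-Hermitian parts of
$N-\beta^{-1/2}I$ are dilations of the independent Gaussian matrices $(X-Y)/2$ and $(X+Y)/2$.
A noncrossing pairing always joins positions of opposite parity, so the block structure removes
no such pairing from the Wick expansion. Hence $N-\beta^{-1/2}I$ converges in $*$-moments to the
elliptic element of (T6).

Put $a=\beta^{-1/2}$. By (T6), the limit of $\E L_3$ decreases to $2U_t(a)$ as
$\zeta\downarrow0$, and the convergence is uniform by Dini's theorem. In view of \eqref{eq:W}, it
remains to show that
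\[
\Theta(a):=2+\ln\ell-2\sqrt\ell\,a+2U_t(a)\le\ell t\qquad\text{for all }a\ge0.
\]
By (T6), $U_t'$ increases from $0$ to $1$ on $[0,1-t]$, and afterwards equals $g$, which
decreases to $0$. So $\Theta$ is largest at $a=0$ or at the point where $g=\sqrt\ell$. In the
first case its value is $1+\ln\ell<-0.32<-\ell$. In the second case its value is exactly
$\ell t$.
\end{proof}

The next lemma is the central estimate. For $t<0$, expanding the determinant in minors produces
cancellations. We avoid them by expanding its reciprocal, all of whose terms have nonnegative
mean.

\begin{lemma}\label{lem:key}
$\Phi_\rho(t,\beta)\le\frac23t+0.026+2\Delta(u)+(1-\rho)$ for all $t\in[-1,1]$.
\end{lemma}

\begin{proof}
We use the Hermite expansion $f=\sum_jf_j$. If $X$ and $Y$ have correlation $s$, then
$\E\,\overline{f(X)}f(Y)=\sum_js^j\|f_j\|^2$.

\medskip\noindent\textbf{Case $t\ge0$.} The minor $\det(B_X)_{ST}$ changes sign when any one row
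of $X$ indexed by $S$ is negated. Its Hermite expansion therefore has no terms of degree below
$|S|$. Cauchy--Binet gives
\[
\E\det(I+\rho B_X^TB_Y)\le\E\det(I+tB_X^TB_X)\le\E\,e^{t\|B_X\|_F^2}.
\]
The determinant on the left is positive, and $\|B_X\|_F^2$ is an $O(1)$-Lipschitz function of
standard Gaussians. By Jensen's inequality, (T4) and \eqref{eq:mp},
\[
\Phi_\rho\le t\,\frac{4u(1-u)}{1+u}\le4(3-2\sqrt2)\,t\le\tfrac23t+0.02.
\]

\noindent\textbf{Case $t=-s<0$.} By (T5), the limit $\Phi_\rho$ is the same for complex Gaussian
matrices. So let $X$ and $Y$ be complex with correlation $s$, and replace transposes by adjoints.
Since $B_{-Y}=-B_Y$, and $kL_2$ has subgaussian fluctuations of size $O(1)$,
\begin{equation}\label{eq:recip}
e^{-k\Phi_\rho(-s,\beta)+o(k)}\ge\big|\E\det(I-\rho B_X^*B_Y)^{-1}\big|
=\sum_{r\ge0}\rho^r\,\E\tr\big[S^r(B_X)^*S^r(B_Y)\big].
\end{equation}
Here $S^r$ denotes the $r$th symmetric power, which has dimension $n_r=\binom{k+r-1}r$.

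The entries of $S^r(X)$ are holomorphic and homogeneous of degree $r$, so they have pure Hermite
degree $r$. Keep only that degree and apply Cauchy--Schwarz:
\begin{equation}\label{eq:cs}
\E\tr\big[S^r(B_X)^*S^r(B_Y)\big]\ge
s^r\,\frac{\big(\E\tr S^r(X^*B_X)\big)^2}{\E\tr S^r(X^*X)}.
\end{equation}
Let $z,z'$ be independent uniform unit vectors in $\mathbb C^k$. Then $n_r\E(zz^*)^{\otimes r}$
is the projection onto the symmetric subspace. Therefore, with $R=z^*X^*B_Xz\ge0$,
\[
\E\tr S^r(X^*B_X)=n_r\,\E R^r,\qquad
\E\tr S^r(X^*X)=n_r^2\,\E|z^*Xz'|^{2r}=n_r^2\,r!/k^r.
\]
By \eqref{eq:cs}, the sum in \eqref{eq:recip} is at least
\begin{equation}\label{eq:RR}
\sum_{r\ge0}\frac{(\rho sk)^r}{r!}(\E R^r)^2=\E\,e^{\rho skRR'},
\end{equation}
where $R'$ is an independent copy of $R$.

Let $\xi_j$ be the eigenvalues of $X^*X$, and put $\varphi(\xi)=2\sqrt\beta\,\xi/(1+\beta\xi)$.
In distribution, $R=\sum_j\varphi(\xi_j)e_j/\sum_je_j$, where the $e_j$ are independent
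exponential variables of mean one. Change the mean of $e_j$ to $m(\xi_j)$, where
$m(\xi)=(5+\xi)/6$, and note that $\int m\,d\mu=1$. Under the new law, $R\to\int m\varphi\,d\mu$
in probability, and $1/k$ times the log-likelihood ratio tends to $-\int\ln m\,d\mu$. So under
the original law,
\[
\Pr\Big[R\ge\int m\varphi\,d\mu-o(1)\Big]\ge\exp\Big(k\int\ln m\,d\mu-o(k)\Big).
\]
By (T5), $\int\varphi\,d\mu=2\sqrt u(1-u)$ and $\int\xi\varphi\,d\mu=(2-u)\int\varphi\,d\mu$.
Hence
\[
P(u):=\Big(\int m\varphi\,d\mu\Big)^2=\frac{u(1-u)^2(7-u)^2}9\le1.
\]
Also $-2\int\ln m\,d\mu=2\ln\frac65-2J(\frac15)=0.0256\ldots$ Combining these facts with
\eqref{eq:recip} and \eqref{eq:RR} gives $\Phi_\rho(-s,\beta)\le-\rho sP(u)+0.026$.

Since $\Delta\ge0$ and $s\le1$, it remains to check that $P+2\Delta\ge\frac23$ on $(0,1)$. The
following entries are lower bounds.
\begin{center}\small
\begin{tabular}{l|cccccccccc}
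$u$ & .07 & .125 & .16 & .185 & .21 & .4 & .5 & .6 & .7 & .8\\ \hline
$P$ & .323 & .502 & .586 & .634 & .671 & .696 & .586 & .436 & .277 & .136\\
$2\Delta$ & 1.25 & .379 & .169 & .085 & .036 & .103 & .251 & .421 & .604 & .792
\end{tabular}
\end{center}
The function $P$ is log-concave, so on each interval it is at least its smaller endpoint value.
This settles $[.21,.4]$, which contains $\ell$. On every other interval between adjacent columns,
$\Delta$ is monotone, and the smaller entries of the two rows sum to at least $0.67$. Outside
$[.07,.8]$ we have $2\Delta>\frac23$.
\end{proof}

\section{Proof of Corollary~\ref{cor:sample}}\label{app:cor}

\begin{proof}
Since $Q>0$ everywhere, all branching probabilities in the tree are valid. Subtract the features
of the true class along its path. The tree then proposes a negative $i$ in proportion to
$Q(h,c_i)$. Accept it with probability $K(h,c_i)/(2Q(h,c_i))\in[\frac13,1]$. An accepted class
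has probability proportional to $p_i$. For this distribution, the importance-weighted
denominator of the sampled softmax gradient equals the partition function, and the numerator is
unbiased \cite{BS08,BR18}.
\end{proof}

\section{Toolbox}\label{app:tools}

\begin{description}
\item[(T1)] \emph{L\'evy's inequality} \cite{LT}. Independent symmetric random vectors in a
normed space satisfy $\Pr[\max_j\|V_j\|>a]\le2\Pr[\|\sum_jV_j\|>a]$.

\item[(T2)] \emph{Concentration on the cube.} If two subsets of the $d$-cube each have measure
$m$ and are at Hamming distance at least $\delta d$, then $m\le e^{-\delta^2d/2}$. This follows
from the bounded differences inequality, applied to the distance from one of the sets.

\item[(T3)] \emph{Borell's reverse hypercontractivity} \cite{MORSS}. For $F\ge0$ on the cube and
$s\in(0,1)$, we have $\E_{\pm s}F(x)F(y)\ge(\E F^{1-s})^{2/(1-s)}$. If $F\le1$, the right side is
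at least $(\E F)^{2/(1-s)}$.

\item[(T4)] \emph{Concentration} \cite{Ver}. An $L$-Lipschitz function of standard Gaussians,
minus its mean, has subgaussian norm $O(L)$. For independent signs $\epsilon_i$, the form
$\sum_{i\ne j}a_{ij}\epsilon_i\epsilon_j$ has subexponential norm $O(\|a\|_F)$
(Hanson--Wright).

\item[(T5)] \emph{Gaussian matrices} \cite{MS}. Independent $k\times k$ matrices with i.i.d.\
centered Gaussian entries of variance $1/k$ converge in $*$-moments to free circular elements.
This holds for both real and complex entries. Their operator norms are at most $3$ except with
probability $e^{-\Omega(k)}$. The spectral distribution of $X^*X$ converges in probability to the
Marchenko--Pastur law $\mu$ on $[0,4]$. This law has mean one, and
$\int(1+\beta\xi)^{-1}d\mu=1-u$ when $\beta=u/(1-u)^2$.

\item[(T6)] \emph{Elliptic elements} \cite{BL}. Let $e=s_1+is_2$, where $s_1,s_2$ are free
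semicircular elements with variances $(1-t)/2$ and $(1+t)/2$. The Brown measure of $e$ is uniform
on the ellipse with semi-axes $1-t$ and $1+t$, and it degenerates to a semicircle law at
$t=\pm1$. Thus the normalized trace $U_t(a)$ of $\ln|a+e|$ is the logarithmic potential of this
ellipse. We have $U_t(0)=-\frac12$, and
\[
U_t(a)=\begin{cases}
\dfrac{a^2}{2(1-t)}-\dfrac12, & 0<a\le1-t,\\[2mm]
-\ln g-\dfrac{tg^2}2, & a=\dfrac1g-tg\ \text{ with }0<g\le1.
\end{cases}
\]
\end{description}

\end{document}
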